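# APPROXIMATING THE BEST ORDER OF QUERIES ON A ROTATING DISK

Claude

*Autonomous unpublished manuscript*

Suppose that the single head of a rotating disk has to read a batch of points, in an order of our choice. Moving the head over a radial distance $z$ takes time $s(z)$, where $s$ is a fixed concave function, and the head must then wait for the point to come around. Minimizing the total time is NP-hard, and the best known general guarantee, dating from 1996, is $3/2$ times the optimum plus a constant. We show that the existence of a polynomial-time approximation scheme depends on the curvature of $s$. There is such a scheme if $s$ is piecewise linear with a positive settling time. There is none, unless P = NP, if $s$ is efficiently computable, is smooth and strictly concave near 0, and rises there at least like $z^\gamma$ for some $\gamma<1$. In particular, if P ≠ NP, the standard seek curves $a+b\sqrt z+cz$ with $a>0$ admit a scheme exactly when $b=0$.

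*Keywords*: Disk scheduling, batched queries, approximation schemes, hardness of approximation

## 1. Introduction

The time that a storage device spends on a batch of queries depends heavily on their order. For two idealized devices the best order can be computed quickly. In a linear medium, where all delay is head travel, Kollias, Manolopoulos and Papadimitriou [17] find it by subtour patching (see also [4,15]). For a drum, where all delay is rotation, the problem was solved by Fuller [14]. A disk has both delays at once, and this is the device that we study.

We use the model of Andrews, Bender and Zhang [1]. The unit of time is one rotation. The queries $q_1,\dots,q_n$ are distinct points; $q_i$ has a radial position $x_i\in[0,1]$ and an angle $\alpha_i\in[0,1)$, both rational. Queries with the same radial position form a *track*, and the number of tracks is not bounded. The device is described by its *seek curve*, a nondecreasing concave function $s$ on $[0,1]$ with $s(0)=0$. (In [1] the inverse of $s$ is used, under the name reachability function.) The curve may jump at 0, and $a=\lim_{z\downarrow0}s(z)$ is the *settling time*.

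The head is at position 0 at time 0. Query $q_i$ can be answered only at a time congruent to $\alpha_i$ modulo 1, and moving from position $x$ to position $x'$ takes time $s(|x-x'|)$. The *disk sequencing problem* for $s$ asks for the order in which the last query is answered earliest. We denote this earliest time by OPT.

As an illustration, let $s(z)=0.1+0.5\sqrt z$ for $z>0$, with the queries of Table 1. The sweep $q_1,q_2,q_3$, which would be best in a linear medium, narrowly misses two of the queries and answers them all at times $0.1,\ 1.3,\ 2.75$. The order $q_1,q_3,q_2$ travels farther but answers them at times $0.1,\ 0.75,\ 1.3$.

Table 1. Three queries

| Query | $x_i$ | $\alpha_i$ |
|---|---|---|
| $q_1$ | 0 | 0.10 |
| $q_2$ | 0.36 | 0.30 |
| $q_3$ | 1 | 0.75 |

Andrews, Bender and Zhang solved the problem exactly for $s(z)=cz$, proved it NP-hard in general, and gave an algorithm with guarantee $\frac32\mathrm{OPT}+O(1)$. Bachmat [5] analyzed random batches. To our knowledge the worst-case bounds have not moved since. In particular, neither an approximation scheme nor a constant-factor lower bound was known for the curves $a+b\sqrt z+cz$ with $a>0$, which are commonly fitted to actual drives [20,21].

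We settle this question. Call $s$ *polygonal* if $s(z)=\min_\ell(a_\ell+c_\ell z)$ for $z>0$, with finitely many rational $a_\ell>0$ and $c_\ell\ge0$. Call $s$ *curved* if it can be evaluated to any precision in polynomial time, and on some interval $(0,z_0)$ it has a continuous third derivative and satisfies
$$s''(z)<0,\qquad s(z)\ge a+z^\gamma$$
for a constant $\gamma<1$. The square-root term, which comes from the acceleration of the arm, makes a curve of this second kind. We prove that:

- every polygonal $s$ admits a polynomial-time approximation scheme (Theorem 5);
- for every curved $s$ there is an $\varepsilon>0$ such that approximation within $1+\varepsilon$ is NP-hard (Theorem 13).

The first result also implies that, for any curve with positive settling time, one can come within $1+\varepsilon$ of the optimum of a disk whose seeks are slower by a factor $1+\varepsilon$.

Both proofs grow out of the first phase of the algorithm of [17], in which overlapping head movements exchange their destinations at no cost. On a linear piece of $s$, seeks that cross a common point can still be exchanged almost freely. Section 2 combines this with shifting [16], linear grouping [13], and the rounding of a vertex of a linear program [18]. Curvature, in contrast, lets us forbid such exchanges. Section 4 uses it to make the head follow any permutation that is a union of a few increasing maps. The reduction must therefore start from hard formulas that are wired by such maps. We have no published statement of this form to quote, so Section 3 derives one from standard results on probabilistically checkable proofs and the monotone expanders of [8]. For hardness on other structured graphs, see [7,10].

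## 2. The algorithm

In this section $s$ is polygonal, $r\ge2$ is a fixed integer, and the constants in $O(\cdot)$ depend on $s$ only. We shall find an order with time $(1+O(1/r))\mathrm{OPT}$.

Let $w(i,j)$ be the least integer $w$ with
$$w+\alpha_j-\alpha_i\ge s(|x_i-x_j|).$$
Then $0\le w(i,j)\le W=\lceil s(1)\rceil+1$. Since $s$ is nondecreasing and subadditive, $w$ obeys the triangle inequality. The *cost* of an order is the sum of $w$ over its consecutive pairs. Its time exceeds its cost by an amount between 0 and $W+1$.

A *visit* is a triple $(i,j,w)$, where $q_i$ and $q_j$ lie on one track, $w\in\{0,1,2\}$, and $w+\alpha_j-\alpha_i\ge0$. It keeps the head on the track for time $w+\alpha_j-\alpha_i$, beginning when $q_i$ passes. It costs $w$, and it *covers* all queries that pass meanwhile. A *string* is a sequence of visits. Its cost is that of its visits, plus $w(j,i')$ for each visit ending at $q_j$ that is followed by one beginning at $q_{i'}$. A string covering all queries yields an order that is no slower: answer each query when it is first covered.

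Conversely, an order splits into *runs*, the maximal stretches on one track. Each run is covered by a visit with the same ends and no greater cost, since a run lasting two rotations or more can be shortened by whole rotations until it lasts at least one and less than two. An optimum order has at most $\mathrm{OPT}/a+1$ runs. Hence, if $\mathrm{OPT}\le r$, we find an optimum order by trying all strings of at most $r/a+1$ visits. From now on assume $\mathrm{OPT}>r$. Then the number of runs and the number $m$ of tracks are $O(\mathrm{OPT})$, and additive constants are $O(\mathrm{OPT}/r)$.

Number the tracks $1,\dots,m$ by position. We try every $M\in\{1,r^5,r^{10},\dots,r^{5(r-1)}\}$ and every offset $o\in\{0,\dots,rM-1\}$, and keep the best order found. Divide the tracks into *blocks*, ending a block after each track whose number is congruent to $o$ modulo $rM$. Also place a *cut* after each track whose number is a multiple of $r^5M$.

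A *class* consists of a cut, a direction $\theta=\pm1$ of crossing it, an index $\ell$ of a piece of $s$, and a *price* $w\in\{0,\dots,W\}$. There are $O(m/(r^5M))$ classes. For a query $q_i$ before the cut and a query $q_j$ beyond it, in direction $\theta$, put
$$\lambda(i)=\alpha_i-\theta c_\ell x_i+a_\ell,\qquad \lambda'(j)=\alpha_j-\theta c_\ell x_j+w .$$
An *ordinary hub* is a class together with a *level* $y$, which is one of the numbers $\lambda(i)$. A query $q_i$ before the cut may *precede* this hub if $\lambda(i)\le y$. A query $q_j$ beyond the cut may *follow* it if $y\le\lambda'(j)$. We add one *universal hub* of price $W$, which every query may precede and follow.

**Lemma 1.** *If $q_i$ may precede a hub and $q_j$ may follow it, then $w(i,j)$ is at most its price. If a cut separates $q_i$ from $q_j$, then there is such a hub of price exactly $w(i,j)$.*

**Proof.** For queries on the proper sides of the cut, $\lambda(i)\le\lambda'(j)$ is equivalent to $w+\alpha_j-\alpha_i\ge a_\ell+c_\ell|x_i-x_j|$. This gives the first claim. For the second, take $w=w(i,j)$, the piece $\ell$ that attains $s(|x_i-x_j|)$, and $y=\lambda(i)$. □

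A *configuration* of a block is a collection of strings on its tracks that covers all its queries, with at most $r$ visits to each track. Each string is labeled with a *start hub*, which its first query may follow, and an *end hub*, which its last query may precede. The cost of a configuration is the cost of its strings plus the prices of their end hubs. A configuration has at most $r^2M$ visits, a constant, so there are polynomially many configurations.

Our linear program chooses a probability distribution on the configurations of each block. It minimizes the total expected cost, subject to one constraint for each ordinary hub: the expected numbers of strings that end and start there must be equal. We call their common value the *flow* of the hub. The universal hub is then balanced as well.

**Lemma 2.** *For some $M$ and $o$, the program has value at most $(1+O(1/r))\mathrm{OPT}$.*

**Proof.** In an optimum order only $O(\mathrm{OPT}/r)$ tracks have more than $r$ runs. Delete their queries from the order. This increases neither its cost nor the number of runs on any other track. Cover each deleted track by a string of one visit, with the universal hub at both ends, at cost $O(1)$. Turn the remaining order into a single string.

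The *span* of a seek in this string is the difference of its two track numbers. The $r$ intervals $(M,r^5M]$ are disjoint, so for some $M$ only $O(\mathrm{OPT}/r)$ seeks have their span in $(M,r^5M]$. A seek of span at most $M$ joins different blocks for at most a fraction $1/r$ of the offsets. So for some $o$ only $O(\mathrm{OPT}/r)$ such seeks join different blocks. Every seek of span greater than $r^5M$ crosses a cut.

Break the string at every seek between different blocks. If the seek crosses a cut, label the two loose ends with the hub of Lemma 1, at no extra cost. Otherwise label them with the universal hub, which we also use for the two extreme ends. This gives a configuration for each block and balances every hub. The added cost is $O(\mathrm{OPT}/r)$. □

Next we discard most of the hubs.

**Lemma 3.** *Given a solution of the program, we can select in polynomial time $O(m/(r^3M))$ ordinary hubs such that some solution uses only these and the universal hub, and costs at most $O(m/r)$ more.*

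**Proof.** Consider a class whose hubs have total flow $f>0$. Lay them out on $[0,f]$ by increasing level, each occupying a segment as long as its flow. Divide $[0,f]$ into $r^2$ equal parts. For $1\le t<r^2$, select a hub $H_t$ whose segment contains the point $tf/r^2$.

Now draw the configurations from their distributions and relabel them as follows. Each end or start of a string at a hub of this class picks a uniformly random point in the segment of that hub. For $1\le t<r^2$, the ends falling in part $t$ and the starts falling in part $t+1$ move to $H_t$. The ends in the last part and the starts in the first part move to the universal hub.

The new labels are legal, because the level of an end can only rise and that of a start can only fall. Each $t$ accounts for $f/r^2$ ends and $f/r^2$ starts in expectation, so the hubs stay balanced. The cost grows by at most $Wf/r^2$. We do this for every class. There are at most $rm$ strings, so the values $f$ sum to at most $rm$. □

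**Lemma 4.** *From the program restricted to the selected hubs and the universal hub, we can obtain in polynomial time a string that covers all queries and whose cost exceeds the value of that program by $O(m/r+1)$.*

**Proof.** Compute an optimal vertex. Its number of nonzero variables is at most the number of blocks plus the number of selected hubs. Thus only $O(m/(r^3M))$ blocks use more than one configuration. In each of them keep the cheapest configuration used, which does not increase the cost. A configuration has at most $r^2M$ strings, so the total imbalance created at the hubs is $O(m/r)$.

Regard the hubs as nodes and each string as an arc from its start hub to its end hub. By Euler's theorem, the arcs can be partitioned into trails whose number is at most the total imbalance plus the number of nodes, which is $O(m/r+1)$. By Lemma 1, the prices already paid suffice to join consecutive strings of a trail. Finally, join the trails in any order, at cost at most $W$ each. □

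Since $m=O(\mathrm{OPT})$, Lemmas 2–4 prove the following.

**Theorem 5.** *For every polygonal seek curve and every fixed $\varepsilon>0$, an order with time at most $(1+\varepsilon)\mathrm{OPT}$ can be found in deterministic polynomial time.*

**Corollary 6.** *Fix any seek curve $s$ with settling time $a>0$, and any $\varepsilon>0$. In polynomial time one can find an order whose time under $s$ is at most $1+\varepsilon$ times the optimum under the curve $(1+\varepsilon)s$.*

**Proof.** Give $s$ the value $a$ at 0, and interpolate it linearly on a grid so fine that the error is at most $\varepsilon a/3$. Raise each piece by $\varepsilon a/3$, and round its coefficients slightly upward to rationals. This gives a polygonal $\tilde s$ with $s\le\tilde s\le(1+\varepsilon)s$. Apply Theorem 5 to $\tilde s$. □

## 3. The formulas

A binary relation on a linearly ordered set is *$k$-monotone* if it is a union of $k$ strictly increasing partial maps (cf. [12]). Subrelations and inverses of $O(1)$-monotone relations are $O(1)$-monotone, and so are the union and the composition of two of them. The same holds for a *blow-up*, in which each element is replaced by at most $c=O(1)$ consecutive copies, and copies are related when their originals are. Indeed, fixing the ranks of the two copies shows that $k$ grows to at most $c^2k$. A system of constraints on ordered variables is *$k$-monotone* if the relation "equal, or occurring in a common constraint" is. Products of ordered sets are ordered lexicographically.

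We use three known results, in which $\rho_0,\rho_1,c_0$ are positive absolute constants.

**(A)** [2,3] It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\rho_0$ of the clauses.

**(B)** [6,9] A Boolean circuit with input $y$ can be turned in polynomial time into a 3-CNF formula $\Psi(y,z)$ with two properties. Every accepted $y$ extends to a satisfying assignment. If $y$ has relative Hamming distance at least $1/16$ from all accepted inputs, then for every $z$ at least a fraction $\rho_1$ of the clauses is violated.

**(C)** [8] For every $m$ one can construct, in time polynomial in $m$, a graph on $\{1,\dots,m\}$ with an $O(1)$-monotone adjacency relation in which every set $S$ of at most $m/2$ nodes has at least $c_0|S|$ neighbors outside $S$. We call this graph the *expander* on an ordered set of size $m$.

Let $\Phi$ be a formula as in (A), with $R$ clauses and a large number $n$ of variables. Our first step is a code in which every variable can be read from every translate of a small window. It is a matching vector code in the sense of [11].

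Put $h=\lceil\log_2n\rceil$, $m=\lceil\log n/\log h\rceil$ and $D=mh^2$. Let $B$ be the least integer with $B\ge4D$ such that $B+1$ is a power of two, and let $L=2(m+2)B$. Define the boxes
$$\Lambda=\{0,\dots,L-1\}^{m+2},\qquad \Lambda_0=\{0,\dots,L-B-1\}^{m+2}.$$
Then $|\Lambda_0|\ge|\Lambda|/2$, and $|\Lambda|=h^{O(m)}=n^{O(1)}$.

**Lemma 7.** *We can compute, for each variable $v$, a list of $B^2$ shifts in $\{0,\dots,B-1\}^{m+2}$. For a table $f:\Lambda\to\{0,1\}$ and $x\in\Lambda_0$, let the window $f_v(x)$ be the word of the values $f(x+e)$, as $e$ runs through this list. The lists, and two sets $Y_0,Y_1\subseteq\{0,1\}^{B^2}$ recognizable in time $B^{O(1)}$, can be chosen so that:*

1. *the relative distance between $Y_0$ and $Y_1$ is at least $3/8$;*
2. *every assignment $\xi$ has a table $f$ with $f_v(x)\in Y_{\xi_v}$ for all $v$ and all $x\in\Lambda_0$.*

**Proof.** Name the variables by distinct vectors $v\in\{1,\dots,h\}^m$. Put $\hat v=(1,v,\|v\|^2)$ and $v^*=(\|v\|^2,-2v,1)$, so that $\langle v^*,\hat u\rangle=\|v-u\|^2\le D$. Let $\omega$ generate the multiplicative group of the field with $B+1$ elements, and let Tr be the trace to GF(2). The shifts of $v$ are the vectors
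$$tv^*+(t',0,\dots,0)\bmod B,\qquad 0\le t,t'<B.$$

To a polynomial $P$ of degree at most $D$ over the field associate the word $\big(\mathrm{Tr}(\omega^{t'}P(\omega^t))\big)_{t,t'}$. Put this word in $Y_0$ if $P(0)=0$, and in $Y_1$ otherwise. Membership is decided by recovering each value $P(\omega^t)$ and interpolating. Two distinct polynomials differ at $\omega^t$ for at least $3/4$ of the values $t$, and for each such $t$ the traces differ for at least half of the values $t'$. This proves 1.

For 2, let $f(x)=\mathrm{Tr}\sum_u\xi_u\omega^{\langle x,\hat u\rangle}$, where $u$ ranges over the variables. Then $f_v(x)$ is the word of
$$P(\zeta)=\sum_u\xi_u\,\omega^{\langle x,\hat u\rangle}\zeta^{\|v-u\|^2},$$
whose constant term is $\xi_v\omega^{\langle x,\hat v\rangle}$. □

For the $r$th clause of $\Phi$, take a circuit that reads three words of length $B^2$. It accepts if each word lies in $Y_0\cup Y_1$ and the three bits so represented satisfy the clause. Let $\Psi_r$ be the formula given by (B). There are only eight different circuits, so by repeating formulas we may give all $\Psi_r$ the same number $J$ of clauses. Each has $h^{O(1)}$ auxiliary variables. For a suitable constant $d$ we may therefore name these $z_S$, with $S$ a $d$-element subset of $\{1,\dots,h\}$.

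Let $\Pi=\{1,\dots,J\}\times\{1,\dots,R\}\times\{0,1\}^h$ and $I=\Pi\times\Lambda$. For each index $(j,r,w,x)\in I$ introduce two consecutive bits $f[j,r,w,x]$ and $g[j,r,w,x]$. We impose three kinds of *tests*; the first two use expanders as in [19].

(i) $f[\pi,x]=f[\pi',x]$, whenever $\pi,\pi'$ are adjacent in the expander on $\Pi$.

(ii) $g[j,r,w,x]=g[j',r,w,x]$, whenever $j,j'$ are adjacent in the expander on $\{1,\dots,J\}$.

(iii) For each $(j,r,w,x)$ with $x\in\Lambda_0$, the $j$th clause of $\Psi_r$ holds under the following substitution. An input variable, which corresponds to a shift $e$ of a variable of the $r$th clause of $\Phi$, is replaced by $f[j,r,w,x+e]$. A variable $z_S$ is replaced by
$$\sum_{T\subseteq S}g[j,r,w\oplus1_T,x]\pmod 2,$$
where $w\oplus1_T$ is $w$ with the bits in $T$ flipped.

Every test involves $O(1)$ bits, and every bit occurs in $O(1)$ tests.

**Lemma 8.** *The system of tests is $O(1)$-monotone. If $\Phi$ is satisfiable, so is the system. If every assignment violates at least $\rho_0R$ clauses of $\Phi$, then every assignment of the bits fails $\Omega(|I|)$ tests.*

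**Proof.** Tests (i) and (ii) give $O(1)$-monotone relations on $I$, by (C). Let $\Gamma$ relate the index of a test (iii) to the indices that it reads, and fix one of the three literal positions of a clause. Where that position holds an input variable, the shift $e$ depends only on $(j,r)$, so $(j,r,w,x)\mapsto(j,r,w,x+e)$ is increasing. Where it holds $z_S$, the set $S$ depends only on $(j,r)$. Fix which of the $d$ elements of $S$ lie in $T$, and fix the $d$ bits of $w$ in $S$. In each of these $4^d$ cases, $w\mapsto w\oplus1_T$ adds to the binary number $w$ a constant depending only on $(j,r)$, so the map on $I$ is again increasing. Thus $\Gamma$ is $O(1)$-monotone. Composing it with its inverse, taking unions and blowing up proves the first claim.

Suppose that $\xi$ satisfies $\Phi$, and let $f$ be its table from Lemma 7. For each $r$ and $x\in\Lambda_0$, the three windows at $x$ are accepted by the $r$th circuit, so some $z^{r,x}$ completes them to a solution of $\Psi_r$. Set
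$$f[j,r,w,x]=f(x),\qquad g[j,r,w,x]=\sum_Sz^{r,x}_S\prod_{i\in S}w_i \pmod 2,$$
with $g=0$ for $x\notin\Lambda_0$. The sum substituted for $z_S$ runs over all settings of the bits of $w$ in $S$. The monomial of $S$ equals 1 for exactly one of them. Every other monomial omits a bit of $S$, and so equals 1 an even number of times. Hence the sum is $z_S^{r,x}$, and all tests hold.

For the last claim, take an assignment that fails $E$ tests. Replace the bits $f[\pi,x]$ by their majority $f(x)$ over $\pi$, and the bits $g[j,r,w,x]$ by their majority over $j$. By (C), at most $E/c_0$ bits change, so now $O(E)$ tests fail.

For $x\in\Lambda_0$, define $\xi^x_v=1$ if the window $f_v(x)$ has relative distance less than $3/16$ from $Y_1$, and $\xi^x_v=0$ otherwise. Suppose that the three windows of clause $r$ are together at distance less than $1/16$ from an accepted input. Then each window is at distance less than $3/16$ from the corresponding word, and by Lemma 7 $\xi^x$ satisfies the clause. Hence for each $x\in\Lambda_0$ there are at least $\rho_0R$ clauses $r$ whose windows are at distance at least $1/16$ from all accepted inputs. For such $x,r$ and any $w$, the values substituted into $\Psi_r$ no longer depend on $j$. By (B), test (iii) fails for at least $\rho_1J$ values of $j$. So at least $\rho_0\rho_1|I|/2$ tests fail, and $E=\Omega(|I|)$. □

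**Lemma 9.** *There are constants $k_0$ and $\rho>0$ for which the following is NP-hard. Given a $k_0$-monotone CNF formula on $\mu$ ordered variables, each occurring twice positively and once negatively, distinguish the case that it is satisfiable from the case that every assignment violates at least $\rho\mu$ clauses.*

**Proof.** Write each test as $O(1)$ clauses. Replace each bit by consecutive copies, one for each occurrence, and add a cycle of implications through these copies. Every copy now occurs three times, with both signs; negate it if two occurrences are negative. This is a blow-up, so the formula is $O(1)$-monotone, and $\mu=O(|I|)$. Satisfiability is preserved.

Given an assignment that violates $E$ clauses, give each bit the value of its first copy. A test can then fail only if one of its clauses, or an implication of one of its bits, was violated. So $O(E)$ tests fail, and Lemma 8 and (A) finish the proof. □

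## 4. The reduction

Let $s$ be curved; constants may again depend on $s$. We first choose the duration of a typical seek. For a large power of two $K_0$, the number $\tau=(\lfloor aK_0\rfloor+1)/K_0$ is not an integer and equals $s(X)$ for some $X\in(0,z_0)$. Write $\tau=p/K$ in lowest terms. Then $K$ is even, and
$$(p-1)/K\le a.\tag{1}$$

Take a formula as in Lemma 9, with variables $v=0,\dots,\mu-1$ in order. We turn it into a patching problem. Let $v$ occur positively in clauses $C_1,C_2$ and negatively in $C_3$. Give $v$ nine *slots*, each with an *owner* and a coordinate, as in Table 2. The owners are the clauses, two symbols $A_v,B_v$ for each variable, and one symbol $Z$ common to all variables.

Table 2. The slots of variable $v$

| Slot $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| Owner | $C_1$ | $Z$ | $A_v$ | $B_v$ | $Z$ | $C_2$ | $A_v$ | $Z$ | $C_3$ |
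| $u_i-11v$ | 1 | 2 | 3 | 4 | 5 | 6 | 8 | 9 | 10 |

Slots 1–6 form one *chain*, and slots 7–9 another. Two slots are neighbors in a chain exactly when their coordinates differ by 1.

Order all slots by coordinate. Let $\sigma$ be a permutation with one cycle through the slots of each owner, where the slots of $Z$ are taken in increasing order. The cycle of $Z$ is 2-monotone, and the rest of $\sigma$ lies in a blow-up of the relation of the formula. Hence $\sigma$ splits into $k=O(1)$ increasing maps with disjoint domains, which we call its *parts*.

The digraph $G_0$ has the $N=9K\mu$ nodes $(c,i)$, where $i$ is a slot and $c\in\{0,\dots,K-1\}$ is a *layer*; layers are counted modulo $K$. Its arcs are

- $(0,i)\to(1,j)$ whenever $|u_i-u_j|\le1$;
- $(1,i)\to(2,\sigma(i))$;
- $(c,i)\to(c+1,i)$ for $2\le c<K$.

A *path cover* is a partition of the nodes into directed paths, single nodes being allowed.

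**Lemma 10.** *If the formula is satisfiable, then $G_0$ has a Hamiltonian cycle. If $G_0$ has a cover by $P$ paths, then some assignment violates at most $2P$ clauses.*

**Proof.** Given a satisfying assignment, take the transpositions $(1\,2),(3\,4),(5\,6),(7\,8)$ for each true variable, and $(2\,3),(4\,5),(8\,9)$ for each false one. They are disjoint, and as edges between owners they connect every owner to $Z$. Keep a spanning tree, and let $\pi$ be the product of its transpositions. Applied to $\sigma$ one at a time, each merges two different cycles. Thus $\sigma\circ\pi$ is a single cycle, and using the arcs $(0,i)\to(1,\pi(i))$ out of layer 0 gives a Hamiltonian cycle.

Now take a cover by $P$ paths. Call a pair of neighboring slots $i,j$ *used* if the cover contains $(0,i)\to(1,j)$ or $(0,j)\to(1,i)$. The used pairs define a graph $H$ on the owners. No other arc of the cover changes the owner, so each path stays within one component of $H$, and $H$ has at most $P$ components.

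Call a chain *intact* if no path ends at one of its nodes in layer 0. At most $P$ chains are not intact. On an intact chain the cover defines a permutation that moves each slot by at most one place, so the used pairs of that chain are disjoint.

Make $v$ true exactly when its pair $(1\,2)$ or its pair $(5\,6)$ is used. Consider a violated clause that is not an isolated node of $H$. None of its positive occurrences lies in a used pair. So it is the clause $C_3$ of a true variable $v$ whose pair $(8\,9)$ is used. If both chains of $v$ are intact, then $(7\,8)$ is not used, and one of the following holds:

- $(3\,4)$ is used, and $\{A_v,B_v\}$ is a component of $H$;
- $(3\,4)$ is not used but $(1\,2)$ is, and $A_v$ is isolated;
- $(3\,4)$ is not used but $(5\,6)$ is, and $B_v$ is isolated.

Every violated clause is thus charged to a component of $H$ or to a chain that is not intact. As $v$ has only one negative occurrence, nothing is charged twice. □

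Next we describe the arcs by inequalities, at the price of a few extra arcs. Let $U=11\mu$ and $V=KU$. For a node $T=(c,i)$, put $u(T)=cU+u_i$. These are distinct integers in $[1,V]$.

**Lemma 11.** *We can compute integers $\varphi(T),\psi(T)$ of absolute value $O(V^2)$ with the following property. Let $G$ have an arc from $T$ to a node $T'$ of the next layer exactly when*
$$\Delta(T,T')=2u(T)u(T')-\varphi(T)-\psi(T')\ge0 .$$
*Then $G$ contains $G_0$, and a cover of $G$ by $P$ paths yields a cover of $G_0$ by at most $kP$ paths.*

**Proof.** For each $c$ we define $\varphi$ on layer $c$ and $\psi$ on layer $c+1$. For $c=0$, take $\varphi(T)=(u(T)+U)^2-1$ and $\psi(T')=u(T')^2-2Uu(T')$. Then $\Delta((0,i),(1,j))=1-(u_i-u_j)^2$, as required.

Next consider an increasing map $T_t\mapsto T'_t$ between consecutive layers. Write $y_t=u(T_t)$ and $y'_t=u(T'_t)$; both sequences are strictly increasing. Put
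$$\psi(T'_t)=\sum_{j<t}(y_j+y_{j+1})(y'_{j+1}-y'_j),\qquad \varphi(T_t)=2y_ty'_t-\psi(T'_t).$$
Then $\Delta(T_t,T'_t)=0$, and
$$\Delta(T_t,T'_{j+1})-\Delta(T_t,T'_j)=(2y_t-y_j-y_{j+1})(y'_{j+1}-y'_j).$$
This difference is positive for $j<t$ and negative for $j\ge t$. Hence $\Delta(T_t,T'_j)<0$ for $j\ne t$, which settles all $c\ge2$.

For $c=1$, apply this construction to each part of $\sigma$. Since $0\le\psi\le2V^2$ and $|\varphi|\le2V^2$, we have $|\Delta|\le4V^2$ for all pairs. Now, for $g=1,\dots,k$, add $5gV^2$ to $\varphi$ on the tails of part $g$, and subtract it from $\psi$ on the heads of part $g$. Nothing changes within a part, and no arc leads from a part to a lower one. So the only arcs of $G$ outside $G_0$ lead from a part to a higher one.

Take a cover of $G$ by $P$ paths, and fix $g<k$. Parts $1,\dots,g$ have equally many tails and heads. All but at most $P$ of these heads have a predecessor in the cover, and it must be one of these tails. Therefore at most $P$ arcs of the cover lead from these parts to higher ones. Summing over $g$, the cover has at most $(k-1)P$ arcs outside $G_0$. Delete them. □

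We can now place the queries. Let $\delta=\delta_0V^{-\nu}$, where the rational constant $\delta_0>0$ is small and the integer constant $\nu$ is large. Node $T$ receives its own track, at position $\delta u(T)$ if its layer is even, and at $X-\delta u(T)$ if its layer is odd. Distinct tracks are at least $\delta$ apart.

Put $s_1=s'(X)>0$, $s_2=-s''(X)/2>0$, and $F(u)=s_1\delta u+s_2\delta^2u^2$. Let $T,T'$ lie in consecutive layers, with $u=u(T)$ and $u'=u(T')$. By Taylor's theorem the seek between their tracks takes
$$s(X-\delta u-\delta u')=\tau-F(u)-F(u')-2s_2\delta^2uu'+O(\delta^3V^3).$$
The product $uu'$ is what curvature contributes. On the track of a node $T$ of layer $c$ we put two queries, an *entry* at angle $c\tau+\beta^-(T)$ and an *exit* at angle $c\tau+\beta^+(T)$, both modulo 1, where
$$\beta^-(T)=-F(u(T))-s_2\delta^2\psi(T),\qquad \beta^+(T)=F(u(T))+s_2\delta^2\big(\varphi(T)-\tfrac12\big).$$
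For $T'$ in the layer after that of $T$, we obtain
$$\tau+\beta^-(T')-\beta^+(T)-s(X-\delta u-\delta u')=s_2\delta^2\big(\Delta(T,T')+\tfrac12\big)+O(\delta^3V^3).\tag{2}$$

To make the instance rational, we replace $X,s_1,s_2$ by approximations within $\delta^3$. These are computed in polynomial time by bisection and finite differences, and their errors are absorbed by the last term of (2).

Let $\eta=\max|\beta^\pm(T)|=O(\delta V)$. Since $\gamma<1$ and $u(T)\ge1$, we can choose $\delta_0$ and $\nu$ so that
$$\beta^-(T)<0<\beta^+(T),\qquad 2\eta<\min(\delta^\gamma,1/K),\tag{3}$$
and so that the error term in (2) is less than $s_2\delta^2/2$ in absolute value. As $\Delta$ is an integer, the left side of (2) is then nonnegative exactly when $T\to T'$ is an arc of $G$.

**Lemma 12.** *If $G$ has a Hamiltonian cycle, then $\mathrm{OPT}\le\tau(N-1)+s(1)+2$. If every path cover of $G$ has at least $P$ paths, then $\mathrm{OPT}\ge\tau(N-1)+(P-1)/(3K)-1$.*

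**Proof.** For the first claim, follow the cycle, answering the entry and then the exit of each node. The first entry is answered by time $s(1)+1$. By (2), for each arc $T\to T'$ the entry of $T'$ can be answered $\tau+\beta^-(T')-\beta^+(T)$ after the exit of $T$. This includes the arcs back to layer 0, because $K\tau$ is an integer. The offsets telescope, so the last exit is answered at most $\tau(N-1)+2\eta$ after the first entry.

For the second claim, take any order. A query of layer $c$ with offset $\beta$ is answered at a time $j/K+\beta$, where $j$ is an integer with $j\equiv cp\pmod K$. Call $j$ its *tick*. By (3), ticks never decrease along the order. By (1) and (3), a seek between distinct tracks lasts at least
$$s(\delta)\ge a+\delta^\gamma>(p-1)/K+2\eta,$$
so it advances the tick by at least $p$. If the advance is exactly $p$, the seek leads to the next layer, because $p$ and $K$ are coprime.

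Let $n_1$ be the number of tracks whose two queries are not consecutive in the order. Let $n_2$ be the number of other tracks whose two queries have different ticks. There are $N+n_1-1$ seeks between runs; let $n_3$ of them advance the tick by more than $p$. Put $t=n_1+n_2+n_3$. The last tick exceeds the first by at least $p(N-1)+t$, so the order takes time at least $\tau(N-1)+t/K-1$.

Call a run *clean* if it answers both queries of its track in one tick. By (3), the entry then comes first. Exactly $2n_1+n_2$ runs are not clean. The number of seeks that join two clean runs and advance the tick by exactly $p$ is therefore at least
$$(N+n_1-1)-n_3-2(2n_1+n_2)\ge N-1-3t .$$
By (2), each of these seeks is an arc of $G$. A track with a clean run is visited only once, so these arcs form disjoint paths. They give a cover by at most $3t+1$ paths, whence $t\ge(P-1)/3$. □

If the formula is satisfiable, Lemmas 10–12 give $\mathrm{OPT}\le\tau N+O(1)$. If every assignment violates at least $\rho\mu$ clauses, then every path cover of $G$ has at least $\rho\mu/(2k)$ paths, and so
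$$\mathrm{OPT}\ge\tau N+\frac{\rho\mu}{6kK}-O(1).$$
Since $\tau N=9p\mu$, the two cases differ by a constant factor when $\mu$ is large. Lemma 9 now yields our lower bound.

**Theorem 13.** *For every curved seek curve there is an $\varepsilon>0$ such that it is NP-hard to approximate the disk sequencing problem within a factor $1+\varepsilon$, even if an additive constant is allowed.*

The curve $a+b\sqrt z+cz$ is curved whenever $b>0$ (take $\gamma=2/3$), and it is polygonal when $b=0$ and $a>0$. Theorems 5 and 13 therefore classify these curves.

**Corollary 14.** *Let $s(z)=a+b\sqrt z+cz$ for $z>0$, with rational $a>0$ and $b,c\ge0$. If P ≠ NP, the disk sequencing problem for $s$ has a polynomial-time approximation scheme if and only if $b=0$.*

Two questions remain. The constant $\varepsilon$ of Theorem 13 is tiny, and even for $s(z)=\sqrt z$ we do not know where the best ratio lies between $1+\varepsilon$ and $3/2$. Also, Theorem 5 treats point queries only, and we do not know whether it extends to the range queries of [17], which may begin and end on different tracks.
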